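# A short polyhedral study of the multi-trip location arc routing problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Drones; Location arc routing; Polyhedral study; Facets; Lifting

**Abstract.** This paper revisits the polytope that Corberán, Plana and Sanchis (2025) associate with a routing problem for trucks and drones when the limit on flight length is relaxed. Their dimension and facet results rest on an earlier study of the $K$-vehicle Rural Postman Problem. We give a short, self-contained proof based on one lemma about edge parities and one lifting argument. We assume that the non-required edges form a 3-edge-connected graph, that at least two launching points may be opened, and that the model has at least three flights in total. The proof covers the trivial, service and location inequalities and, under the original conditions on the vertex sets involved, the connectivity, parity and $p$-connectivity inequalities. Two of the published statements need correction, and we prove both their failure and the corrected versions. The inequality $x_e\ge y_e$ induces a facet exactly when $e$ lies in no cut of three edges. A parity inequality with a nonzero constant term induces a facet only after that term is multiplied by the location variable.

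## 1. Introduction

Inspecting a network with drones leads to arc routing problems in which a vehicle may leave the network and fly straight to another point of it (Campbell et al., 2018). Corberán et al. (2025), henceforth CPS, add a location decision. Trucks carry the drones to at most $P$ of $D$ launching points, each drone makes up to $K$ flights, and the flights must together service all required edges. The main theoretical result of CPS, stated in their Propositions 4–14, gives the dimension and several families of facets of the polytope obtained by dropping the limit on flight length.

The inequalities involved have a longer history. Barahona and Grötschel (1986) study parity inequalities for the cycle polytope of a binary matroid, and Ghiani and Laporte (2000) use them for the Rural Postman Problem (RPP). Corberán et al. (2013) model the Maximum Benefit Chinese Postman Problem with variables for the first and second traversal of an edge, and introduce the $p$-connectivity inequalities. Corberán et al. (2024) analyze a formulation of this type for the RPP. It is the one-vehicle case underlying the study of the $K$-RPP by Campbell et al. (2022).

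The proof in CPS, the only one known to us, comes at the end of this chain. It takes affinely independent solutions from the $K$-RPP results and arranges them in block matrices, whose ranks are checked family by family.

The contribution of this paper is a direct proof that uses none of these polyhedral results and no rank computations. It has two ingredients.

- One flight can service all required edges, which leaves every other flight free. Hence every facet for a single flight with no service obligations lifts to the whole problem (Proposition 3).
- Inside a 3-edge-connected vertex set, a flight satisfies no nontrivial linear equation, whatever degree parities are imposed from outside (Lemma 1). Hence only the edges between such sets need attention.

The only outside facts used are Menger's theorem and the existence of $T$-joins in connected graphs. The lifting also shows that Proposition 12 of CPS fails for $|F|\ge3$, and it supplies the correct inequality.

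Several of the devices are borrowed. Deleting a doubled edge and comparing the three cycles formed by an edge and two disjoint paths are familiar from the work of Corberán et al. (2013). Taking symmetric differences with cycles is a basic tool of Barahona and Grötschel (1986). Passing from a smaller model to a larger one is the strategy of both Campbell et al. (2022) and CPS. Multiplying a constant term by an indicator variable is standard in disjunctive programming (Balas, 1998). The saving comes from starting with the unconstrained flight and proving each of the two ingredients once, in a form that serves all the families.

The paper is organized as follows. Section 2.1 states the result. Section 2.2 proves the two ingredients and treats the dimension and the simplest facets. Section 2.3 deals with the inequalities defined by cuts, and Section 3 concludes.

## 2. The Multi-Trip Location Arc Routing Problem

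Let $G=(V,E)$ be an undirected graph without loops. Its edges are partitioned into required edges $E_R$ and non-required edges $E_{NR}$, and every required edge has a non-required edge parallel to it. Let $\mathcal D\subseteq V$ be a set of $D$ launching points, and let $\mathcal K=\{1,\dots,K\}$. A *flight* is a pair $dk\in\mathcal D\times\mathcal K$.

For disjoint $S,S'\subseteq V$, we write $(S:S')$ for the edges between $S$ and $S'$, $\delta(S)$ for $(S:V\setminus S)$, and $E(S)$ for the edges inside $S$. As usual, $x(F)=\sum_{e\in F}x_e$. A nonempty set $S$ is *solid* if it is a single vertex or $(S,E(S)\cap E_{NR})$ is 3-edge-connected. Throughout we assume

$$(V,E_{NR})\text{ is 3-edge-connected},\qquad D\ge P\ge2,\qquad DK\ge3. \tag{A}$$

The first two conditions are the standing assumptions of CPS. The third is weaker than the condition $K\ge2$ of the $K$-RPP results that they use.

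### 2.1. The formulation and the main result

A *tour at $d$* is a vector $w=(x,y)\in\{0,1\}^E\times\{0,1\}^{E_{NR}}$, with $y_e\le x_e$, such that the multigraph with $x_e+y_e$ copies of each edge $e$ has even degrees and has all its edges in the component of $d$. Here and below, $y_e$ is read as $0$ for $e\in E_R$. The empty tour is allowed. Note that $x_e-y_e=1$ exactly when $e$ is traversed once.

A *solution* consists of a tour $w^{dk}=(x^{dk},y^{dk})$ at $d$ for each flight $dk$ and a vector $z\in\{0,1\}^{\mathcal D}$, such that $w^{dk}=0$ whenever $z^d=0$, and

$$\sum_{dk}x^{dk}_e\ge1\qquad\forall e\in E_R, \tag{1}$$

$$\sum_{d}z^d\le P. \tag{2}$$

The convex hull of the solutions is denoted by MT-LARP$(G)$.

**Theorem 1.** *Under (A), MT-LARP$(G)$ has full dimension $DK(2|E_{NR}|+|E_R|)+D$. For every flight $dk$, the following inequalities are valid, and they induce facets under the conditions indicated.*

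*(a) $y^{dk}_e\ge0$ for $e\in E_{NR}$, $x^{dk}_e\ge0$ for $e\in E_R$, and $x_e^{dk}\le z^d$ for $e\in E$.*

*(b) $x^{dk}_e\ge y^{dk}_e$ for $e\in E_{NR}$, if and only if $G-e$ is 3-edge-connected.*

*(c) The service inequalities (1).*

*(d) $z^d\le1$; and inequality (2), if and only if $P<D$.*

*(e) The connectivity inequality*

$$(x^{dk}+y^{dk})(\delta(S))\ge2x^{dk}_f, \tag{3}$$

*where $S\subseteq V\setminus\{d\}$ and $f\in E(S)$, if $S$ and $V\setminus S$ are solid.*

*(f) The parity inequality*

$$(x^{dk}-y^{dk})(\delta(S)\setminus F)\ge(x^{dk}-y^{dk})(F)-(|F|-1)z^d, \tag{4}$$

*where $F\subseteq\delta(S)$ and $|F|$ is odd, if $S$ and $V\setminus S$ are solid.*

*(g) The $p$-connectivity inequality*

$$(x^{dk}+y^{dk})(\delta(S_0))+2\sum_{1\le r<t\le p}x^{dk}(S_r:S_t)\ge2\sum_{j\ne i}x^{dk}_{e_j}, \tag{5}$$

*where $S_0,\dots,S_p$ partition $V$, $p\ge1$, $d\in S_i$ and $e_j\in E(S_j)$ for $j\ne i$, if all $S_j$ are solid, $|(S_0:S_j)|\ge2$ for $j\ge1$, and $V\setminus S_0$ induces a connected graph.*

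Theorem 1 contains Propositions 4–14 of CPS, with the two necessary corrections explained in Remarks 1 and 2. It also adds the facets $x_e^{dk}\le z^d$ and drops the condition that the edges $e_j$ be required.

### 2.2. Polyhedral study

We use the usual indirect method. A polytope is full-dimensional if and only if no nonzero affine function vanishes on it. In that case, a valid inequality $\sigma\ge0$, with $\sigma$ affine and nonconstant, induces a facet if and only if every affine function vanishing on the *tight* points (those with $\sigma=0$) is a multiple of $\sigma$.

#### 2.2.1. The single-flight problem

Let $Q_d$ be the convex hull of the tours at $d$. An affine function of the variables of one flight is always written

$$\varphi=\gamma+\sum_e\alpha_ex_e+\sum_e\beta_ey_e .$$

Consider a graph $\Gamma=(B,R\cup N)$, in which edges of $R$ may be used at most once and edges of $N$ at most twice. Let $T\subseteq B$ have even size. A *$T$-filling* is a connected spanning multigraph that respects these bounds and whose set of odd-degree vertices is $T$. It is encoded by $(x,y)$ as above, with variables $y_e$ only for $e\in N$.

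A *$T$-join* is an edge set whose set of odd-degree vertices is $T$. Every connected graph on $B$ contains one: pair up the vertices of $T$, join each pair by a path, and take the symmetric difference of the paths.

**Lemma 1.** *Let $\Gamma$ be 3-edge-connected and $(B,N)$ be 2-edge-connected.*

*(i) There are $T$-fillings. If $\varphi$ is constant on them, then all $\alpha_e$ and $\beta_e$ are zero.*

*(ii) Suppose that $(B,N)$ is 3-edge-connected, and let $f$ be any edge. There are $T$-fillings with $x_f=1$. If $\varphi$ is constant on these, then all $\alpha_e$ and $\beta_e$ are zero, except possibly $\alpha_f$.*

**Proof.** (i) For a $T$-join $J$, let $w(J)$ use the edges of $J$ once and those of $N\setminus J$ twice. It contains all of $N$, so it is a $T$-filling, and

$$\varphi(w(J))=\text{const}+c(J),\qquad\text{where } c_e=\alpha_e\ (e\in R),\quad c_e=-\beta_e\ (e\in N).$$

Fix $J$, and obtain $c'$ from $c$ by changing the signs on $J$. If an edge set $C$ has even degrees, then $J\triangle C$ is also a $T$-join, so $c'(C)=c(J\triangle C)-c(J)=0$. By Menger's theorem, the ends of any edge $e$ are joined by two edge-disjoint paths $P_1,P_2$ in $\Gamma-e$. Therefore

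$$2c'_e=c'(P_1\cup\{e\})+c'(P_2\cup\{e\})-c'(P_1\cup P_2)=0 .$$

Thus $\alpha=0$ on $R$ and $\beta=0$ on $N$.

Now let $e\in N$, and choose $J$ inside the connected graph $(B,N\setminus\{e\})$. Deleting both copies of $e$ from $w(J)$ leaves a $T$-filling. Hence $\alpha_e+\beta_e=0$, and so $\alpha_e=0$.

(ii) If $f\in N$, all the fillings used above have $x_f=1$, provided the last step is omitted for $e=f$. If $f=uv\in R$, apply (i) to $\Gamma-f$ and $T\triangle\{u,v\}$, and add $f$ to each filling. ♦

Unless stated otherwise, $R$ and $N$ will be the required and non-required edges of the graph to which the lemma is applied.

**Proposition 1.** *$Q_d$ is full-dimensional. The inequalities $y_e\ge0$ $(e\in E_{NR})$, $x_e\ge0$ $(e\in E_R)$ and $x_e\le1$ $(e\in E)$ induce facets of $Q_d$. So does $x_e\ge y_e$ $(e\in E_{NR})$ if $G-e$ is 3-edge-connected.*

**Proof.** Every $\emptyset$-filling of $G$ is a tour at $d$, so Lemma 1(i) gives the dimension. Let $\varphi$ vanish on the tight tours of one of the inequalities, and take $T=\emptyset$.

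- For $y_e\ge0$, apply Lemma 1(i) with $e$ moved from $N$ to $R$.
- For $x_e\ge0$, apply Lemma 1(i) to $G-e$.
- For $x_e\le1$, apply Lemma 1(ii) with $f=e$.

In each case tight tours exist and $\varphi$ depends only on the variable in the inequality, so $\varphi$ is the required multiple.

For $x_e\ge y_e$, Lemma 1(i) applied to $G-e$ gives $\varphi=\gamma+\alpha_ex_e+\beta_ey_e$. The empty tour gives $\gamma=0$, and the tour that doubles all of $E_{NR}$ gives $\alpha_e+\beta_e=0$. ♦

#### 2.2.2. The polytope of solutions

We denote flights by single letters $a,b,c$, and the launching point of $b$ by $d(b)$. An affine function of a solution is written

$$\Phi=\gamma+\sum_b\Phi_b(w^b)+\sum_d\mu_dz^d,$$

with each $\Phi_b$ linear.

Choose $J\subseteq E_{NR}$ with the same odd-degree vertices as $E_R$. Then $w(E_R\cup J)$ is a spanning tour that traverses every required edge. A flight that is given this tour is called the *server*. We obtain a solution by opening any set $Z$ of at most $P$ launching points, choosing a server based in $Z$, and giving arbitrary tours to the other flights based in $Z$. All the solutions below have this form, and flights that are not mentioned are empty.

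**Proposition 2.** *MT-LARP$(G)$ is full-dimensional.*

**Proof.** Let $\Phi$ vanish on all solutions. Given a flight $b$, take a server $c\ne b$ and $Z=\{d(b),d(c)\}$. The tour of $b$ is arbitrary, so $\Phi_b=0$ by Proposition 1. Comparing $Z=\{d\}$ with $Z=\{d,d'\}$ now gives $\mu_{d'}=0$ for every $d'$. Hence $\gamma=0$ as well. ♦

**Proposition 3 (lifting).** *Let $\ell(w)+\rho\ge0$, with $\ell$ linear, induce a facet of $Q_d$. Then, for every $k$, the inequality $\ell(w^{dk})+\rho z^d\ge0$ is valid and induces a facet of MT-LARP$(G)$.*

**Proof.** The inequality is the given one if $z^d=1$, and reads $0\ge0$ if $z^d=0$. So it is valid.

Put $a=dk$, fix a tight tour $w^*$ of $Q_d$, and let $\Phi$ vanish on the tight solutions. Every solution with $w^a=z^dw^*$ is tight, and we make this choice of $w^a$ in the first two steps.

1. Given $b\ne a$, take a server $c\notin\{a,b\}$ and $Z=\{d(b),d(c)\}$. The tour of $b$ is arbitrary, so $\Phi_b=0$.
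2. Given $d'\ne d$, take a server $c\ne a$ with $d(c)\ne d'$. This is possible because (A) implies $(D-1)K\ge2$. Comparing $Z=\{d(c)\}$ with $Z=\{d(c),d'\}$ gives $\mu_{d'}=0$.
3. Take a server $c$ with $d(c)\ne d$. With $Z=\{d(c)\}$ we get $\gamma=0$. With $Z=\{d(c),d\}$ we get $\Phi_a(w)+\mu_d=0$ for every tight tour $w$ of $Q_d$.

Hence $\Phi_a+\mu_d=\lambda(\ell+\rho)$ for some $\lambda$, and $\Phi=\lambda(\ell(w^a)+\rho z^d)$. ♦

Propositions 1 and 3 prove Theorem 1(a) and the sufficiency in (b). For the necessity in (b), suppose that $G-e$ is not 3-edge-connected. Then $G$ has a cut $\{e,g,h\}$. A tour crosses it an even number of times, so $x_e=y_e$ forces the further equation $x_g-y_g=x_h-y_h$. Thus the face is not a facet.

**Remark 1.** Proposition 6 of CPS states (b) with no condition on $e$, although the corresponding $K$-RPP result, their Proposition 3(3), has one. For a counterexample, let $E_{NR}$ be the complete graph on $\{1,2,3,4\}$, and take $\mathcal D=\{1,2\}$, one required edge $34$, and $e=13$. If $E_{NR}$ is complete and $|V|\ge5$, the condition in (b) always holds.

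**Proposition 4.** *Inequality (1) induces a facet of MT-LARP$(G)$ for every $e\in E_R$.*

**Proof.** Let $\Phi$ vanish on the tight solutions. The solutions in the proof of Proposition 2 are tight whenever the tour of $b$ avoids $e$. Since $x_e\ge0$ induces a facet of $Q_{d(b)}$, we get $\Phi_b=\lambda_bx^b_e$ for some $\lambda_b$.

Now let a server $c$ be the only nonempty flight. Comparing $Z=\{d(c)\}$ with $Z=\{d(c),d'\}$, for all $c$ and $d'\ne d(c)$, gives $\mu=0$. The same solutions then give $\lambda_c=-\gamma$ for every $c$. ♦

**Proposition 5.** *The inequality $z^d\le1$ induces a facet of MT-LARP$(G)$. Inequality (2) does so if and only if $P<D$.*

**Proof.** Let $\Phi$ vanish on the tight solutions. For $z^d\le1$, follow the proof of Proposition 2, choosing the server at $d$ whenever $d(b)\ne d$. Then $d\in Z$, and we obtain $\Phi_b=0$ for all $b$. The sets $\{d\}$ and $\{d,d'\}$ give $\Phi=\mu_d(z^d-1)$.

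For (2), enlarge each $Z$ to exactly $P$ points. Again every $\Phi_b$ is zero. If $P<D$, exchanging an open point with a closed one shows that all $\mu_d$ are equal, so $\Phi$ is a multiple of $P-\sum_dz^d$. If $P=D$, the face satisfies all the $D\ge2$ equations $z^d=1$ and is not a facet. ♦

### 2.3. Inequalities defined by cuts

By Proposition 3, it suffices to prove the facet claims in (e)–(g) for $Q_d$, with $z^d$ replaced by $1$. Validity also carries over, since (3)–(5) read $0\ge0$ when $z^d=0$. We therefore drop the superscript $dk$.

Suppose that $V$ is partitioned into solid parts, each containing at most one *marked* edge. A *skeleton* is a tour in the graph obtained by shrinking each part to a vertex, based at the part containing $d$. It *visits* that part and all parts incident with its edges.

In a visited part $B$, let $T_B$ be the set of vertices incident with an odd number of traversals of the skeleton. This set has even size, because $B$ has even degree in the skeleton. A *completion* adds to each visited part $B$ a $T_B$-filling of $(B,E(B))$ that uses the marked edge, if there is one. Nothing is added to a single vertex.

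Every completion is a tour at $d$, and the fillings of different parts are chosen independently. Applying Lemma 1 to one part at a time gives the following.

**Corollary 1.** *Every skeleton has a completion. If $\varphi$ vanishes on all completions of a skeleton that visits every part, then $\alpha_e$ and $\beta_e$ are zero for all edges inside the parts, except possibly $\alpha_f$ for the marked edges $f$.*

#### 2.3.1. Parity inequalities

**Proposition 6.** *For $F\subseteq\delta(S)$ with $|F|$ odd, the inequality*

$$(x-y)(\delta(S)\setminus F)-(x-y)(F)+|F|-1\ge0 \tag{6}$$

*is valid for $Q_d$. It induces a facet of $Q_d$ if $S$ and $V\setminus S$ are solid.*

**Proof.** Let $O$ be the set of edges of $\delta(S)$ that a tour traverses exactly once. The left side of (6) equals $|O\triangle F|-1$. This is nonnegative, because $|O|$ is even and $|F|$ is odd.

Let $\varphi$ vanish on the tight tours, and take the parts $S$ and $V\setminus S$ with no marked edge. By (A), $\delta(S)$ has at least three non-required edges. For $g\in\delta(S)$, let $s_g$ be the skeleton that uses the edges of $F\triangle\{g\}$ once and all other non-required edges of $\delta(S)$ twice. It visits both parts and its completions are tight. By Corollary 1, $\varphi$ involves only edges of $\delta(S)$.

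Each non-required $e\in\delta(S)$ is doubled in some $s_g$: take $g=e$ if $e\in F$, and any $g\ne e$ otherwise. Deleting both copies leaves a skeleton whose completions are still tight, so $\beta_e=-\alpha_e$. Hence

$$\varphi=\gamma+\sum_{e\in\delta(S)}\alpha_e(x_e-y_e).$$

Put $\lambda=-\gamma-\alpha(F)$. Evaluating $\varphi$ at $s_g$ gives $\alpha_g=\lambda$ for $g\notin F$ and $\alpha_g=-\lambda$ for $g\in F$. It follows that $\gamma=\lambda(|F|-1)$, so $\varphi$ is $\lambda$ times the left side of (6). ♦

Lifting (6) gives (4), which proves Theorem 1(f).

**Remark 2.** Proposition 12 of CPS asserts that (6) itself, written for a flight $dk$, induces a facet of MT-LARP$(G)$. For $|F|=1$ it coincides with (4), and the assertion holds. For $|F|\ge3$ it is valid but never induces a facet. Indeed, the empty tour is not tight, so every tight solution also satisfies $z^d=1$. The inequality is the sum of (4) and $(|F|-1)(1-z^d)\ge0$. In the proof in CPS, the last row of the matrix in Fig. 5 opens three launching points although $P=2$.

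#### 2.3.2. Connectivity and $p$-connectivity inequalities

Inequality (3) is the case $p=1$ of (5), with $S_0=V\setminus S$, $S_1=S$ and $e_1=f$. Under (A), the hypotheses of (e) imply those of (g). It therefore remains to treat (5).

We call the edges of $\delta(S_0)$ *spokes*, and the edges between two of the parts $S_1,\dots,S_p$ *rim edges*.

**Proposition 7.** *Inequality (5) is valid for $Q_d$.*

**Proof.** If a tour visits $m$ parts, counting $S_i$, the right side is at most $2(m-1)$. Consider the graph whose nodes are the visited parts other than $S_0$ and whose edges are the rim edges used.

If $S_0$ is not visited, this graph is connected and has at least $m-1$ edges, which suffices. Otherwise it has $m-1$ nodes and, say, $q$ components, hence at least $m-1-q$ edges. Each component is joined to $S_0$ by at least two spoke traversals. The left side is thus at least $2q+2(m-1-q)=2(m-1)$. ♦

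**Proposition 8.** *Under the hypotheses of Theorem 1(g), inequality (5) induces a facet of $Q_d$.*

**Proof.** Write (5) as $\sigma\ge0$, where $\sigma$ is the left side minus the right side, and let $\varphi$ vanish on the tight tours. The empty tour gives $\gamma=0$. Mark the edges $e_j$. If a skeleton visits $m$ parts and gives the left side the value $2(m-1)$, all its completions are tight, and we call the skeleton tight.

A *link at $j$*, for $j\ge1$, consists of two distinct edges of $(S_0:S_j)$, or of two copies of a non-required one. A *star* consists of one link at every $j\ge1$. Stars exist, are tight, and visit every part. By Corollary 1,

$$\varphi=\psi+\sum_{j\ne i}\alpha_{e_j}x_{e_j},$$

where $\psi$ is linear and involves only spokes and rim edges. In particular, $\psi$ takes the same value on all tight skeletons that visit every part. Each of the following three changes to a star produces such a skeleton.

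1. Replace one link at $j$ by another. This shows that all links at $j$ have the same $\psi$-value, say $2\lambda_j$.
2. For a non-required rim edge $h\in(S_r:S_t)$, replace the link at $t$ by two copies of $h$. This gives $\alpha_h+\beta_h=2\lambda_t$ and, by symmetry, $\lambda_r=\lambda_t$. The non-required rim edges connect $S_1,\dots,S_p$, since $V\setminus S_0$ induces a connected graph and every required edge has a non-required parallel. So all $\lambda_j$ equal one number $\lambda$.
3. For any rim edge $h\in(S_r:S_t)$ and any spokes $e\in(S_0:S_r)$ and $g\in(S_0:S_t)$, replace the links at $r$ and $t$ by $e,h,g$. This gives $\alpha_e+\alpha_h+\alpha_g=4\lambda$.

Next, $\alpha$ is constant on each $(S_0:S_r)$. For $p\ge2$ this follows from change 3, because $S_r$ meets a rim edge. For $p=1$ it follows from change 1, because there are at least three spokes and any two form a link.

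Change 1 now gives $\alpha_e=\lambda$ for every spoke, and $\beta_e=\lambda$ for the non-required ones. Changes 3 and 2 give $\alpha_h=2\lambda$ for every rim edge, and $\beta_h=0$ for the non-required ones. Hence, for some numbers $\nu_j$,

$$\varphi-\lambda\sigma=\sum_{j\ne i}\nu_jx_{e_j}.$$

Finally, build a star from the empty skeleton one link at a time, starting with the link at $i$ if $i\ne0$. Each step yields a tight skeleton whose completions use exactly one more marked edge. So every $\nu_j$ is zero, and $\varphi=\lambda\sigma$. ♦

This completes the proof of Theorem 1.

**Remark 3.** CPS impose that the flights of a closed point are empty through their constraint (7), and they use this when they invoke $x_e^{dk}\le z^d$. The list defining the polytope in their Section 2.2 does not repeat the condition. Our proof also covers the reading in which it is dropped, keeping only (1), (2) and the requirement that at most $P$ points have nonempty flights.

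The polytope then becomes larger, so it stays full-dimensional, and every facet-inducing inequality above that remains valid still induces a facet. This accounts for all the inequalities in Propositions 5–14 of CPS except (6) with $|F|\ge3$. For $K\ge2$, that inequality induces a facet of the larger polytope. To see this, follow the proof of Proposition 3 with $w^a=w^*$, choosing the server at $d$ whenever $d(b)\ne d$. Step 1 gives $\Phi_b=0$ for $b\ne a$. All $\mu_{d'}$ vanish because $z$ now varies independently of the flights. Letting $w^a$ range over the tight tours shows that $\Phi_a+\gamma$ is a multiple of the left side of (6).

## 3. Conclusions

Under assumption (A), the dimension and facet results of CPS, with the corrections in Remarks 1 and 2, follow from one lemma on $T$-fillings and one lifting argument. No knowledge of the RPP or $K$-RPP polytopes is needed. Any further facet found for a single flight gives a facet of MT-LARP$(G)$ through Proposition 3.

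Like those of CPS, these results concern the polytope without the limit on flight length. For $|F|\ge3$, inequality (4) is stronger than the parity inequality in their branch-and-cut algorithm whenever $z^d<1$. Its computational effect has not been tested.
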